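# Decomposing an acyclic flow into k short paths: a single-exponential approximation scheme and tight conditional lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split a given integral flow of value $k$, in an acyclic graph with $n$ nodes and nonnegative lengths, into unit paths whose maximum length is minimum. Hendel and Kubiak gave a $(1+\varepsilon)$-approximation running in time $O(k^kn^{k+1}/\varepsilon^k)$. We give two deterministic schemes, with running times $O(k^3(80/\varepsilon)^{2k}\,n)$ and $k^{O(k)}n/\varepsilon^{k-1}$. The first is a polynomial time approximation scheme for $k=O(\log n)$. Under the Exponential Time Hypothesis, its exponent is optimal up to an absolute constant factor, for every sufficiently small fixed $\varepsilon$. Under the Strong Exponential Time Hypothesis, the exponent $k-1$ of the second is optimal for every fixed $k\ge2$. We also observe that the decision problem is in NP, contrary to a conjecture of the same authors.

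## 1 Definitions and notation

Let $G$ be a directed acyclic graph with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed, and there are no isolated nodes. Each arc $a$ has an integer length $\lambda_a\ge0$ and carries an integer $f_a>0$, and $f$ is an $s$-$t$ flow of value $k\ge2$. A *decomposition* is a list of $k$ paths from $s$ to $t$ that uses each arc $a$ exactly $f_a$ times. The problem SLP (shortest longest path) asks for a decomposition whose maximum path length is minimum. We call this minimum OPT and put
$$W=\sum_a f_a\lambda_a,\qquad \mathrm{LB}=W/k\le \mathrm{OPT}.$$
We assume $W>0$ and $0<\varepsilon\le1$. Running times count arithmetic and memory operations on numbers of polynomial length.

Hendel and Kubiak [10] introduced SLP, proved it strongly NP-hard, and obtained the scheme quoted in the abstract. Pieńkosz and Kołtyś [15] analysed two further approximation algorithms. For the more general min-max disjoint paths problem in acyclic graphs, Li et al. [14] and Fleischer et al. [9] gave a pseudo-polynomial algorithm and an FPTAS for fixed $k$, with an exponent of $n$ that grows with $k$. For unbounded $k$ there is a PTAS on chains of parallel arcs [7] and a logarithmic approximation on series-parallel graphs [3].

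Three recent papers are the closest to ours.

- Ashvinkumar [2] approximates restricted shortest paths in near-linear time. SLP is a path problem with $k$ resources, so we claim no priority for a near-linear dependence on $n$ at fixed $k$. However, the natural reduction records which path occupies which arc, and this multiplies the size of the graph by $k!$. Our first scheme has no such factor.
- For makespan on $k$ related machines, a randomized FPTAS with time $\tilde O(n+\varepsilon^{-(k-1)})$ is given in [17]. This covers $Pk\|C_{\max}$, a special case of SLP, and is faster there than our second scheme. Jobs can be taken in any order, whereas the choices made at the nodes of a flow do not commute.
- Bringmann, Dürr and Węgrzycki [5] prove a lower bound for bin packing which excludes time $\varepsilon^{-o(k)}n^{O(1)}$ when $\varepsilon$ is part of the input. They also show that the exponent $k-1$ is tight for $Pk|r_j|C_{\max}$. We obtain that exponent for SLP, and a second bound for fixed $\varepsilon$, where makespan on identical machines is polynomial [11].

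Our main results are Theorems 4 and 5. They give a $(1+\varepsilon)$-approximation for SLP in time
$$O\big(k^3(80/\varepsilon)^{2k}\,n\big)\qquad\text{and}\qquad k^{O(k)}\,n/\varepsilon^{k-1},$$
respectively.

We use the following equivalent form of SLP. A *program* has $k$ *wires*, each holding one *token* of initial load 0. Token $i$ is the one that starts on wire $i$. The program is a sequence of operations of two kinds:

- $\mathrm{sw}(i,j)$, a *switch*, either exchanges the tokens on wires $i$ and $j$ (it is *active*) or does nothing (it is *idle*);
- $\mathrm{add}(i,a)$ adds $a\ge0$ to the load of the token on wire $i$.

A *run* chooses which switches are active. Its *load vector* lists the loads wire by wire.

**Lemma 1.** *An instance of SLP can be converted in time $O(k^2n)$ into a program with at most $k^2n$ operations. A program with $M$ operations and integer additions can be converted into an instance with $M+2$ nodes and flow value $k$. In both cases, each run yields a decomposition whose path lengths are the final loads, and every decomposition arises in this way.*

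*Proof.* Replace each arc $a$ by $f_a$ unit arcs. A decomposition then amounts to a bijection between the entering and the leaving arcs at each inner node. Take any decomposition and use its paths as wires. Scan the nodes $v\ne t$ in topological order. For the wires through $v$, write $\mathrm{sw}(i,j)$ for all $i<j$ in lexicographic order. As in selection sort, these switches can realize every permutation of those wires. Then add to each of these wires the length of its arc leaving $v$.

Conversely, make each operation a node, and each wire a unit path from $s$ to $t$ through the operations that involve it. The arc leaving $\mathrm{add}(i,a)$ has length $a$, and the other arcs have length 0. ∎

Section 2 settles membership in NP. Section 3 proves the lower bounds. Section 4, which depends only on Lemma 1, presents the two schemes.

## 2 NP membership

With flow values in binary, a decomposition is written as a set of distinct paths with multiplicities. Conjecture 1 of [10] states that the decision version of SLP is not in NP. The exchange argument of Eisenbrand and Shmonin [8] for integer cones refutes it. It also shows that Lemmas 1 and 2 of [10], which assert that superpolynomially many paths can be necessary, do not hold.

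**Theorem 1.** *Some optimal decomposition has $O(m\log(2m))$ distinct paths. Hence the decision version of SLP is in NP.*

*Proof.* Take an optimal decomposition with the least number $p$ of distinct paths. The incidence vectors of any subset of these paths sum to a vector in $\{0,\dots,p\}^m$. If $2^p>(p+1)^m$, two different subsets have the same sum. Removing their common part leaves disjoint nonempty sets $X$ and $Y$ with equal sums.

Let $\mu$ be the least multiplicity in $X$. Subtract $\mu$ from the multiplicities in $X$ and add it to those in $Y$. The flow is unchanged, no path appears, and one disappears, a contradiction. Thus $2^p\le(p+1)^m$. ∎

## 3 Hardness

ETH and SETH denote the Exponential Time Hypothesis and its strong form [12]. Both of our reductions use two devices.

The first is a list of integer *targets* $T_1,\dots,T_k$ whose sum equals the total of all additions in a program. Choose a positive integer $B\ge\max_iT_i$ and put $\mathrm{add}(i,B-T_i)$ at the start, for each $i$. The new total is $kB$. Hence $\mathrm{OPT}\le B$ if and only if some run of the original program gives every token $i$ the load $T_i$. Since lengths are integers, a $(1+\varepsilon)$-approximation with $\varepsilon<1/B$ decides this.

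The second is a *checkpoint with unit $L>0$*. It marks each wire with a nonnegative integer, and adds to the wire $L$ times its mark.

**Lemma 2.** *Consider $R$ checkpoints with unit $L$, each using a rearrangement of the marks $\rho_1,\dots,\rho_k$. Suppose that every token $i$ collects less than $(R\rho_i+1)L$ from them. Then at each of these checkpoints, token $i$ is on a wire marked $\rho_i$.*

*Proof.* Use induction on the value $\rho_i$. At each checkpoint, the tokens of smaller value fill all the wires with smaller marks. So token $i$ receives at least $\rho_iL$ each time. A single larger mark would bring its total to at least $(R\rho_i+1)L$. ∎

### 3.1 Fixed flow value

**Theorem 2.** *Assume SETH. For any fixed $k\ge2$ and $0<\eta<1$, SLP with flow value $k$ has no $(1+\varepsilon)$-approximation scheme running in time $\varepsilon^{-(k-1-\eta)}n^{O(1)}$.*

*Proof.* We reduce from SUBSET SUM.

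INSTANCE: positive integers $\alpha_1,\dots,\alpha_N\le T$.

QUESTION: does some subset sum to $T$?

Abboud et al. [1] proved that, under SETH, for every $\eta'>0$ there is a $\zeta>0$ such that this problem cannot be solved in time $O(T^{1-\eta'}2^{\zeta N})$.

Let $d=k-1$ and $U=\lfloor T^{1/d}\rfloor+1$. Write $\alpha_p=\sum_{j=1}^d a_{pj}U^{j-1}$ with $0\le a_{pj}<U$. Enumerate all $h\in\{0,\dots,N\}$ and all $b\in\{0,\dots,NU-1\}^d$ with $\sum_jb_jU^{j-1}=T$. Each $b_j$ is determined modulo $U$ by the preceding ones, so there are at most $(N+1)N^d$ pairs $(h,b)$. For each pair, it remains to decide whether some set $I$ satisfies
$$|I|=h,\qquad \sum_{p\in I}a_{pj}=b_j\quad(1\le j\le d).\tag{1}$$

*Construction.* Put $H=NU$ and $A_j=\sum_pa_{pj}$. Define
$$u_{pj}=H+a_{pj},\qquad \tau_j=hH+b_j\qquad\text{for odd }j\le d,$$
$$u_{pj}=H-a_{pj},\qquad \tau_j=(N-h)H-A_j+b_j\qquad\text{for even }j,\ 2\le j\le d.$$
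Let $\tau_0=\tau_k=0$ and $c_{pi}=\sum_{1\le j<i}u_{pj}$.

Let $\mathcal O$ consist of the switches $\mathrm{sw}(j,j+1)$ with $j$ odd, and $\mathcal E$ of those with $j$ even. We call $j$ the index of such a switch. The program has one block for each $p$:

1. $\mathcal O$, then $\mathcal E$;
2. $\mathrm{add}(i,c_{pi})$ for every $i$;
3. $\mathcal O$, then $\mathcal E$;
4. a checkpoint with unit $L$ in which wire $i$ has mark $i$.

Set $D_i=\sum_pc_{pi}+\tau_i-\tau_{i-1}$, $L=1+\max_i|D_i|$ and $T_i=iNL+D_i$. These targets have the required sum. We take $B=(kN+1)L=O(k^2N^3U)$.

*Runs that meet the targets.* By Lemma 2, every block of such a run returns each token to its own wire. Within a block, only the two switches of index $j$ connect wires $1,\dots,j$ with the others. So they are both idle, or both active and exchange the same two tokens. Let $J_p$ be the set of active indices in block $p$.

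The set $J_p$ has no two consecutive elements. Indeed, suppose it contains consecutive indices $o$ (odd) and $e$ (even). The first switch $o$ puts a token on the wire shared with $e$. The first switch $e$ then carries this token away from the wires of $o$. It can come back only through the second switch $e$. It therefore misses the second switch $o$, a contradiction.

Conversely, any set $J_p$ without consecutive elements can occur: its disjoint exchanges are made in step 1 and undone in step 3.

In step 2, tokens $1,\dots,j$ together collect $\sum_{i\le j}c_{pi}$, plus $u_{pj}$ if $j\in J_p$. Put $I_j=\{p:j\in J_p\}$. The targets are met exactly when
$$\sum_{p\in I_j}u_{pj}=\tau_j\qquad(1\le j\le d).$$
Every $b_j$ and every partial sum of the digits $a_{1j},\dots,a_{Nj}$ lies in $[0,H)$. So this equation says:

- for odd $j$, that $|I_j|=h$ and $\sum_{p\in I_j}a_{pj}=b_j$;
- for even $j$, that $|I_j|=N-h$ and $\sum_{p\notin I_j}a_{pj}=b_j$.

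The sets $I_j$ and $I_{j+1}$ are disjoint and their sizes add up to $N$, so they are complementary. Hence $I=I_1$ satisfies (1). Conversely, given a solution $I$ of (1), we meet the targets by taking for $J_p$ all odd indices when $p\in I$, and all even indices otherwise.

Each instance has $O(kN)$ nodes. With $\varepsilon=1/(B+1)$, the supposed scheme solves SUBSET SUM in time $T^{1-\eta/d}(N+\log T)^{O(1)}$, contradicting [1]. ∎

### 3.2 Fixed accuracy

**Theorem 3.** *Assume ETH. There is a constant $\gamma>0$ such that, for every fixed $\varepsilon\le2^{-16}$, SLP has no $(1+\varepsilon)$-approximation running in time $\varepsilon^{-\gamma k}n^{O(1)}$.*

*Proof.* We reduce from 3-SAT with bounded occurrences.

INSTANCE: $C$ nonempty clauses of at most three literals, each variable occurring in at most three clauses.

QUESTION: is the formula satisfiable?

Under ETH there is a $\beta>0$ such that this cannot be decided in time $2^{\beta C}C^{O(1)}$. This follows from the sparsification lemma [13] and the usual replacement of each variable by a cycle of implications.

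Give each clause two new 0/1 variables, and require that their sum plus the number of true literals equals 3. The left side lies between 0 and 5. Let $g=\lfloor\log_2(1/\varepsilon)/16\rfloor\ge1$. Split the clauses into $d=\lceil C/g\rceil$ groups of at most $g$, and combine the equations of each group in base 6. We obtain an equivalent system
$$\sum_p\alpha_{jp}(x_p)=b_j\qquad(1\le j\le d),\tag{2}$$
where $\alpha_{jp}(x_p)\ge0$ is the contribution of the variable $x_p$. Moreover,
$$b_j\le A_j:=\sum_p\big(\alpha_{jp}(0)+\alpha_{jp}(1)\big)<6^g.$$

Each equation involves at most $5g$ variables, and each variable occurs in at most three equations. Greedy colouring gives colours $\chi_j\in\{1,\dots,11g\}$ that differ on equations sharing a variable. It also splits the variables into $R=15g$ *rounds*, so that variables in the same round share no equation.

*Construction.* Equation $j$ has two wires $j^+$ and $j^-$, so $k=2d$. Let $x_p$ occur in the equations $j_1,\dots,j_r$, with subscripts taken modulo $r$. For $1\le i\le r$, the $i$th switch of $\mathcal O_p$ is $\mathrm{sw}(j_i^+,j_i^-)$, and the $i$th switch of $\mathcal E_p$ is $\mathrm{sw}(j_i^-,j_{i+1}^+)$.

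Put $L_1=6^g$ and $L_2=(22g+2)RL_1$. Each round consists of the following steps, where $p$ ranges over its variables.

1. All $\mathcal O_p$.
2. $\mathrm{add}(j^+,\alpha_{jp}(0))$ and $\mathrm{add}(j^-,\alpha_{jp}(1))$, for each $p$ and each equation $j$ of $x_p$.
3. All $\mathcal E_p$.
4. A checkpoint with unit $L_2$. The wires $(j^+,j^-)$ have marks $(1,0)$ if equation $j$ is used in this round, and $(0,1)$ otherwise.
5. All $\mathcal E_p$, then all $\mathcal O_p$.
6. A checkpoint with unit $L_1$, with marks $(2\chi_j,2\chi_j+1)$ on $(j^+,j^-)$.

The targets are
$$T_{j^+}=2\chi_jRL_1+b_j,\qquad T_{j^-}=RL_2+(2\chi_j+1)RL_1+A_j-b_j.$$
They have the required sum, and they satisfy $T_{j^+}<L_2$ and $T_{j^-}<(R+1)L_2$. We take
$$B=(R+1)L_2\le5760\,g^36^g<2^{16g}\le1/\varepsilon.$$

*Correctness.* Suppose that (2) has a solution. Activate both copies of $\mathcal O_p$ if $x_p=1$, and both copies of $\mathcal E_p$ if $x_p=0$. This run meets the targets.

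Conversely, suppose that a run meets the targets. Apply Lemma 2 to the checkpoints of step 4. It shows that the plus tokens are always on mark 0 there, and the minus tokens on mark 1. Subtract these contributions and apply Lemma 2 to the checkpoints of step 6. During a round, a token can move only among the wires of one variable, and these have distinct marks in step 6. By induction, every round ends with each token on its own wire.

Now suppose that the $i$th switch of $\mathcal O_p$ is active in step 1. Token $j_i^+$ is then on wire $j_i^-$. It must be on a minus wire in step 4, so the $i$th switch of $\mathcal E_p$ is idle in step 3. Token $j_{i+1}^+$ must also reach a minus wire, so the $(i+1)$th switch of $\mathcal O_p$ is active. Thus in step 1 the switches of $\mathcal O_p$ are all active or all idle. Set $x_p=1$ or $x_p=0$ accordingly. Token $j^+$ collects $\alpha_{jp}(x_p)$ in step 2, so its target gives (2).

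Finally, $n=C^{O(1)}$ for fixed $\varepsilon$. We have $\log_2(1/\varepsilon)\le32g$ and $k\le2C/g+2$, so $\varepsilon^{-\gamma k}\le2^{64\gamma(C+g)}$. The theorem follows with $\gamma=\beta/64$. ∎

## 4 Flows of value k

We work with the program given by Lemma 1, which has $M\le k^2n$ operations.

### 4.1 A dynamic programming algorithm

The scheme of [10] rounds the loads at every node, so its grid must be $n$ times finer than the permitted error. We keep the loads exact, and use grid points only as labels under which partial runs compete.

The analysis uses a quadratic potential and unbiased rounding. These ideas are classical; see Blackwell [4] and the method of conditional expectations [16]. With a single grid, this analysis needs a step of order $\varepsilon^2/k$, since the whole potential may sit on one wire, and the factor $k^k$ returns. We avoid it by giving each wire its own precision. A wire that drifts receives a finer grid, and each refinement is paid for by one unit of potential.

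Scale the lengths so that $\mathrm{LB}=1$. The additions then total $k$. Let $q=\lceil4/\varepsilon\rceil$. For each *level* $\ell\ge0$, put
$$r_\ell=\frac{2^{-\ell}}q,\qquad w_\ell=\sum_{j<\ell}r_j=\frac2q-2r_\ell,\qquad \delta_\ell=\frac{r_\ell^2}{2}.$$
With $u_+=\max(u,0)$, the *excess* of a real number $z$ at level $\ell$ is
$$e_\ell(z)=\frac{(|z|-w_\ell)_+}{r_\ell}.$$

**Lemma 3.**

1. *If $e_\ell(z)\le3/2$, then $|z|<2/q$.*
2. *If $e_\ell(z)\le3/2$, then $e_{\ell+1}(z)\le1$ and $e_{\ell+1}(z)^2\le(e_\ell(z)^2-1)_+$.*
3. *If $\xi$ is a bounded random variable of mean zero, then $\mathbb E\,e_\ell(z+\xi)^2\le e_\ell(z)^2+\mathbb E\,\xi^2/r_\ell^2$.*

*Proof.* For the first claim, $|z|\le w_\ell+\frac32r_\ell<2/q$.

For the second, let $e=e_\ell(z)$. Then $e_{\ell+1}(z)=2(e-1)_+$. This is zero for $e\le1$. For $1\le e\le3/2$ it is at most 1, and $4(e-1)^2\le(e+1)(e-1)$.

For the third, the derivative of $e_\ell^2$ is $2\,\mathrm{sign}(z)(|z|-w_\ell)_+/r_\ell^2$, which is Lipschitz with constant $2/r_\ell^2$. Expand to first order and take expectations. ∎

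A *label* is a pair $(\ell,c)$ of $k$-vectors. Each $\ell_i$ is a level, each $c_i$ is a nonnegative multiple of $\delta_{\ell_i}$, and
$$\sum_i\ell_i\le k,\qquad \sum_ic_i\le2k.$$

**Lemma 4.** *There are at most $(16q)^{2k}$ labels.*

*Proof.* There are $\binom{2k}{k}\le4^k$ level vectors, and at most $\binom{3k}{k}\le8^k$ choices for the integer parts of the $c_i$. Given the levels, the number of choices for the fractional parts is at most
$$\prod_i\frac1{\delta_{\ell_i}}=\prod_i2q^24^{\ell_i}\le(8q^2)^k.\qquad ∎$$

A *state* is a triple $(\ell,c,x)$, where $x$ is the exact load vector of a partial run. It is *admissible* if $(\ell,c)$ is a label and $e_{\ell_i}(x_i-c_i)\le3/2$ for all $i$. Its *penalty* is $\sum_ie_{\ell_i}(x_i-c_i)^2$. The algorithm is as follows.

1. Store the state $(0,0,0)$.
2. For each operation in turn, generate new states from every stored state.
   - For $\mathrm{sw}(i,j)$, generate the state itself, and the state with coordinates $i$ and $j$ exchanged in all three vectors.
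   - For $\mathrm{add}(i,a)$, generate at most four states. Add $a$ to $x_i$. Keep $\ell_i$ or raise it by one. Then add to $c_i$ the number $a$, rounded down or up to a multiple of $\delta_{\ell_i}$ at the new level.

   Discard the old states and the inadmissible new ones. For each label that remains, store one state of least penalty, with a pointer to its predecessor.
3. Return the run of a final state that minimizes $\max_ix_i$.

Since $\delta_\ell=4\delta_{\ell+1}$, raising a level keeps $c_i$ on its grid.

**Lemma 5.** *Fix any run and any initial part of the program, and let $y$ be the load vector of the run after that part. Then some state $(\ell,c,x)$ stored at that moment satisfies*
$$e_{\ell_i}(c_i-y_i)\le 3/2\qquad(1\le i\le k),\tag{3}$$
$$\Phi:=\sum_i\Big(\ell_i+e_{\ell_i}(x_i-c_i)^2+e_{\ell_i}(c_i-y_i)^2\Big)\le\sum_iy_i.\tag{4}$$

*Proof.* The claim holds at the start. For the induction step, it is enough to find a *generated* state that satisfies (3), (4) and $e_{\ell_i}(x_i-c_i)\le3/2$ for all $i$. Indeed, (4) gives $\sum_i\ell_i\le k$, while (3) and Lemma 3(1) give $\sum_ic_i\le k+2k/q\le2k$. So this state is admissible. The state stored under its label has no larger penalty. Condition (3) and the other terms of $\Phi$ depend only on the label and on $y$. Hence the stored state also satisfies (3) and (4).

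Start from the state given by the induction hypothesis. At a switch, make the same choice as the fixed run. The four vectors are permuted together, so all the conditions are preserved.

At $\mathrm{add}(i,a)$, consider the excesses of $x_i-c_i$ and $c_i-y_i$. Both are at most $3/2$. If both are at most 1, keep the level. Otherwise raise it. By Lemma 3(2), one squared excess then drops by at least 1 and the other does not increase, which pays for the new level. In either case $\Phi$ has not increased, and both excesses are now at most 1.

Let $r$ and $\delta=r^2/2$ be the parameters of the current level of wire $i$. Write $a=(u+p)\delta$ with $u$ a nonnegative integer and $0\le p<1$. For the analysis only, round $a$ up with probability $p$ and down otherwise. Let $\xi$ be the rounded value minus $a$. Then
$$\mathbb E\,\xi=0,\qquad|\xi|\le\delta\le r/2,\qquad\mathbb E\,\xi^2=p(1-p)\delta^2\le a\delta=ar^2/2.$$
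The differences $x_i-c_i$ and $c_i-y_i$ change by $-\xi$ and $\xi$. Their excesses therefore stay at most $3/2$ in every outcome. By Lemma 3(3), the expected increase of $\Phi$ is at most $2\,\mathbb E\,\xi^2/r^2\le a$. So some outcome increases $\Phi$ by at most $a$, which is the increase of $\sum_iy_i$. The algorithm generates that outcome. ∎

**Theorem 4.** *For every instance of SLP, the algorithm deterministically finds a decomposition of maximum length at most $\mathrm{OPT}+\varepsilon\,\mathrm{LB}\le(1+\varepsilon)\mathrm{OPT}$, in time $O(k^3(80/\varepsilon)^{2k}\,n)$.*

*Proof.* Apply Lemma 5 to an optimal run and the whole program. By admissibility, (3) and Lemma 3(1), the resulting final state has
$$|x_i-y_i|\le|x_i-c_i|+|c_i-y_i|<4/q\le\varepsilon$$
for every $i$.

The states can be kept in an array of size $(16q)^{2k}$. To index it, encode the levels and the integer parts in unary, as strings of $2k$ and $3k$ bits, and the fractional parts in mixed radix. Each generated state then costs $O(k)$ operations. The time bound follows from $M\le k^2n$ and $q\le5/\varepsilon$. ∎

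**Remark 1.** Lemma 5 applies to every run. So every decomposition is matched, path by path and within $\varepsilon\,\mathrm{LB}$, by one of the final states. The same table therefore also maximizes the shortest path with additive error $\varepsilon\,\mathrm{LB}$.

**Corollary 1.** *SLP has a PTAS on instances with $k=O(\log n)$. Under ETH, it has none on the instances with $k\le\varphi(n)$, for any function $\varphi$ with $\varphi(n)/\log n\to\infty$.*

*Proof.* The first claim follows from Theorem 4. For the second, suppose that accuracy $\varepsilon=2^{-16}$ can be reached in time $O(n^c)$ on those instances. Given any instance, subdivide arcs, preserving path lengths, until it has at least $2^{\gamma k/c}$ nodes. For $k$ above a constant, the new instance belongs to the class, and smaller $k$ are handled by Theorem 4. The time $2^{\gamma k}n^{O(1)}$ contradicts Theorem 3. ∎

### 4.2 An FPTAS with exponent k − 1

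For fixed $k$, we now lower the exponent of $1/\varepsilon$ to the value allowed by Theorem 2. We combine rounded sets along a binary tree by fast Fourier transform, as is done for PARTITION [6]. Here the sets are indexed by permutations, and the precision grows slowly with the height in the tree.

Let $I$ be a segment of the program, and let $W_I$ be the total of its additions. A run of $I$ acts on load vectors as $x\mapsto\pi x+v$. Here $\pi$ permutes the coordinates, and $v\ge0$ has coordinate sum $W_I$. Let $R_I(\pi)$ be the set of vectors $v$ that occur with $\pi$. If $I$ is $I'$ followed by $I''$, then
$$R_I(\pi)=\bigcup_{\pi''\pi'=\pi}\big(\pi''R_{I'}(\pi')+R_{I''}(\pi'')\big).\tag{5}$$

Put $Q=\lceil16k^3/\varepsilon\rceil$ and $b=\lfloor\log_2Q\rfloor$. If $M\le b$, we enumerate the at most $Q$ runs. Otherwise, cut the program into $N\le4M/b$ possibly empty segments of at most $b$ operations, where $N$ is a power of two. These are the leaves of a complete binary tree. We compute sets $S_I(\pi)$ from the leaves upwards.

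1. At a leaf, compute $S_I(\pi)=R_I(\pi)$ by enumeration.
2. At a node $I$ of height $h\ge1$, let $Q_h=2^{\lfloor h/(2k)\rfloor}Q$ and $g=W_I/Q_h$. To *round* a vector, round its first $k-1$ coordinates down to multiples of $g$, and add the amount removed to the last coordinate. Compute $S_I(\pi)$ by (5), with the rounded sets $\pi''S_{I'}(\pi')$ and $S_{I''}(\pi'')$ as summands. If $W_I=0$, all vectors are zero and no rounding is needed.
3. At the root, choose over all $\pi$ a vector with the smallest maximum coordinate. Trace it down to the leaves and return the resulting run.

*Accuracy.* Rounding preserves nonnegativity and the coordinate sum. It moves a vector by at most $kg$ in the maximum norm. Put
$$\theta_h=2k\sum_{j=1}^h\frac1{Q_j}\le\frac{8k^2}{Q}\le\frac{\varepsilon}{2k}.$$
At height $h$, every vector of $R_I(\pi)$ is within $\theta_hW_I$ of a vector of $S_I(\pi)$. Likewise, every vector of $S_I(\pi)$ is within $\theta_hW_I$ of the vector of any run traced from it. Both statements follow by induction from (5), since
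$$\theta_{h-1}(W_{I'}+W_{I''})+2kg=\theta_hW_I.$$
At the root, each of the two errors is at most $\varepsilon\,\mathrm{LB}/2$. The returned run thus has maximum load at most $\mathrm{OPT}+\varepsilon\,\mathrm{LB}$.

*Running time.* The leaves cost $k^{O(k)}NbQ$ operations in total. Consider a node of height $h\ge1$. Within either summand the coordinate sum is fixed, so a rounded vector is determined by its first $k-1$ coordinates. Divide these by $g$ and read them as digits in base $Q_h+1$. Adding one vector from each summand produces no carry, because the result has coordinate sum $Q_hg$.

Each sum of sets is therefore a product of two 0/1 polynomials of degree less than
$$D_h=(Q_h+1)^{k-1}\le(2Q)^{k-1}2^{h/2}.$$
Such a product costs $O(D_h\log D_h)$ operations, and there are $(k!)^2$ of them per node. The sets of the children have at most $D_h$ elements each, so rounding costs $O(kD_h)$ per product. Tracing back has the same cost: scan one summand and look up the complementary vector in the other.

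There are $N/2^h$ nodes of height $h$, and $\log D_h=O(kb+h)$. Since $Nb\le4k^2n$, the total time is
$$k^{O(k)}\,N\,Q^{k-1}\sum_{h\ge0}2^{-h/2}(b+h)=k^{O(k)}\,n/\varepsilon^{k-1}.$$
We have proved the following.

**Theorem 5.** *A decomposition of maximum length at most $\mathrm{OPT}+\varepsilon\,\mathrm{LB}\le(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time $k^{O(k)}n/\varepsilon^{k-1}$. For each fixed $k\ge2$, this is an FPTAS running in time $O(n/\varepsilon^{k-1})$.*

## 5 Conclusion and perspectives

| Case | Bound of [10] | This paper | Excluded |
|---|---|---|---|
| $k\ge2$ fixed | $O(n^{k+1}/\varepsilon^k)$ | $O(n/\varepsilon^{k-1})$ | $\varepsilon^{-(k-1-\eta)}n^{O(1)}$ (SETH) |
| $\varepsilon\le2^{-16}$ fixed | $O(k^kn^{k+1}/\varepsilon^k)$ | $O(k^3(80/\varepsilon)^{2k}n)$ | $\varepsilon^{-\gamma k}n^{O(1)}$ (ETH) |
| Range of the PTAS | $k=O(1)$ | $k=O(\log n)$ | any bound $\omega(\log n)$ on $k$ (ETH) |

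Table 1: Approximating SLP within $1+\varepsilon$ on acyclic graphs

Table 1 compares the old and new bounds. The two lower bounds are met by different algorithms, and we do not know whether time $2^{O(k)}n/\varepsilon^{k-1}$ is possible. It is also open whether the additive form $\tilde O(n+\varepsilon^{-(k-1)})$ of [17] extends from scheduling to SLP. Finally, Lemma 1 needs a topological order, so our schemes do not cover flows with cycles.
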